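# The Sharp Asymptotic Loss of SignSGD: When Less Noise Hurts

Claude

*Autonomous unpublished manuscript*

## Abstract

The SDE analysis of Compagnoni et al. (2024) bounds the asymptotic loss of SignSGD by a multiple of $\eta\sigma L/\mu$. Here $\eta$ is the step size, $\sigma$ the noise level, $\mu$ the strong convexity constant, and $L$ a bound on the trace of the Hessian. This work determines how far that bound can be improved. For Gaussian or Student's t noise with $\sigma\gtrsim\eta L$, the worst-case asymptotic loss of the discrete algorithm in dimension $d\ge3$ is
$$\Theta\Big(\eta\sigma d+\frac{\eta^3L^3}{\mu\sigma}\Big),$$
with constants that depend only on the standardized noise distribution. The condition number can be removed from the leading term, but it returns in a term that *grows* as the noise decreases. This term is a bias, so iterate averaging does not remove it, and it is attained by a three-class cross-entropy loss with a ridge penalty. As a result, adding noise can reduce the loss by an arbitrarily large factor, and the square-root scaling rule fails beyond an explicit batch size.

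## 1 Introduction

SignSGD (Bernstein et al., 2018) is used both to compress gradients and as a tractable model of Adam. Under additive gradient noise, its update is
$$x_{k+1}=x_k-\eta\,\operatorname{sign}\big(\nabla f(x_k)+\sigma\xi_k\big).\tag{1}$$
With a constant step size, the loss settles at a positive level. How that level depends on $\eta$ and $\sigma$ determines how the step size should follow the batch size.

Compagnoni et al. (2024) derive an SDE for (1) and linearize its drift when the gradient is small relative to the noise, a regime they call Phase 3. Suppose that the noise is Gaussian, $f$ is $\mu$-strongly convex, and $\operatorname{Tr}\nabla^2f\le L$. Their Lemma 3.5 then bounds the asymptotic loss of the Phase 3 model by
$$\sqrt{\frac{\pi}{32}}\;\frac{\eta\sigma L}{\mu}.\tag{2}$$
On diagonal quadratics, their exact computation gives a loss of order $\eta\sigma d$, with no dependence on $\mu$. For SGD, the asymptotic loss is bounded independently of $\mu$ on the whole function class. One might therefore expect that $L/\mu$ can be replaced by $d$ in (2). We show that neither expression is the correct answer.

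**Contributions.**

1. We prove matching upper and lower bounds on the asymptotic loss of (1), over the function class of (2). In the noise-dominated regime they are sharp in $\eta,\sigma,\mu,L$ and $d$ simultaneously. In fixed dimension they are sharp at every noise level.
2. We show that the upper bound follows from moment bounds on the stationary gradient that involve neither $\mu$ nor $d$. The lower bound follows from a drift along the common shift of the logits of a softmax, which occurs although the noise is symmetric and state-independent.
3. We identify the feature of the noise that sets the exponent. It is the flatness of the density at its mode, and the tails affect only constants.
4. We prove that the full SDE of Compagnoni et al. has the same worst-case loss in the noise-dominated regime. The new term is lost only when the drift is linearized.
5. We derive the optimal noise level and a corrected scaling rule. The largest step size that guarantees a given loss grows like $B^{1/2}$ in the batch size $B$, and then decreases like $B^{-1/6}$.

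## 2 Related work

**SDE approximations and asymptotic loss.** Our starting point is Compagnoni et al. (2024), whose approach was extended to distributed optimization under relaxed smoothness by Compagnoni et al. (2025). Sharp descriptions of the loss of SignSGD are available for least-squares models: Xiao et al. (2025) compute the limiting risk in high-dimensional regression, and Kim et al. (2026) and Wang et al. (2026) derive scaling laws. Singh et al. (2026) compute the stationary law on a one-dimensional quadratic with multiplicative noise. The effect we study is driven by a skewed distribution of the gradient in a non-quadratic well, so it lies outside these models. For SGD, the bias caused by non-quadratic losses is analyzed by Dieuleveut et al. (2020).

**Influence of noise on convergence.** Under symmetric noise, Bernstein et al. (2019), Safaryan and Richtárik (2021), and Chen and Wang (2026) bound noise-weighted gradient norms. Converting such bounds to the loss by strong convexity puts a factor $1/\mu$ on the leading term, as in (2). Tao et al. (2026) prove lower bounds for finding stationary points, and Karimireddy et al. (2019) give convex examples on which SignSGD fails.

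Chen et al. (2020) and Tang et al. (2024) inject noise to make the expected sign nearly linear. Tang et al. observe that a flatter density gives a smaller remainder, which they control by assuming bounded gradients. We use the same expansion. Our contribution is to find the size of the remainder at stationarity and to show that the resulting loss is attained. Li et al. (2024) obtain a learning rate that is non-monotone in the batch size from a one-step quadratic analysis, which is a different mechanism from ours.

**Tools.** Concentration of $\nabla f$ is known under the Gibbs measure (see Altschuler and Chewi, 2024), but the stationary law of SignSGD has no comparable formula. We use instead a variant of the Pasch–Hausdorff envelope (Rockafellar and Wets, 1998). We also view the mean update as the gradient of a convex function of $\nabla f$, as in dual space preconditioning (Maddison et al., 2021). Our example is in the spirit of Brownian ratchets (Reimann, 2002).

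## 3 Formal statements & insights: the asymptotic loss

This section states the results and the ideas behind them. Complete proofs are in the appendix.

**Assumptions and notation.** Let $\mathcal F_d(\mu,L)$ be the set of $f\in C^2(\mathbb R^d)$ with $\nabla^2f\succeq\mu I_d$ and $\operatorname{Tr}\nabla^2f\le L$ everywhere. Compagnoni et al. (2024) write $\mathcal L_\tau$ for $L$. We denote the Euclidean norm by $|\cdot|$ and set
$$h:=\frac{\eta L}{\sigma},\qquad \kappa:=\frac{L}{d\mu}.$$
The class is empty if $\kappa<1$, and we assume $\kappa\ge2$.

**Assumption 3.1.** The coordinates of the vectors $\xi_k$ are i.i.d. Their density $p$ is even, continuous, positive, and nonincreasing on $[0,\infty)$. For some $\gamma,q>0$,
$$p(0)-p(t)=(\gamma+o(1))|t|^q\qquad\text{as }t\to0.$$

Gaussian noise and every Student's t distribution have $q=2$. Laplace noise has $q=1$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $p$.

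**Definition 3.2 (Asymptotic loss).** The iterates (1) stay on a lattice determined by $x_0$, where they have a unique stationary law $\pi$ (Lemma A.1). We set
$$S_\infty(f,x_0):=\mathbb E_\pi f-\min f,\qquad \mathcal S:=\sup_{f\in\mathcal F_d(\mu,L),\;x_0\in\mathbb R^d}S_\infty(f,x_0).$$

The chain has period two, and $S_\infty$ is the limit of $\frac12\mathbb E[f(x_k)+f(x_{k+1})]-\min f$.

### 3.1 SignSGD

**Theorem 3.3.** *Under Assumption 3.1, there is $h_0\in(0,1]$, depending only on $p$, such that the following holds for all $d\ge3$, $\kappa\ge2$ and $\eta,\sigma>0$.*

1. *If $h\le h_0$, then*
$$c\Big(\eta\sigma d+\frac{\sigma^2}{\mu}h^{1+q}\Big)\;\le\;\mathcal S\;\le\;\frac{\eta\sigma d}{4p(0)}+C\,\frac{\sigma^2}{\mu}h^{1+q}.$$
2. *If $h\ge h_0$, then*
$$c\,\frac{\eta^2L^2}{\mu}\;\le\;\mathcal S\;\le\;Cd^2\,\frac{\eta^2L^2}{\mu}.$$

For $q=2$, the first part reads
$$\mathcal S\asymp\eta\sigma d+\frac{\eta^3L^3}{\mu\sigma}=\eta\sigma d\,(1+\kappa h^2).\tag{3}$$
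The bound (2) is of order $\eta\sigma d\kappa$. It can therefore be improved by a factor of order $\min\{\kappa,h^{-2}\}$, and by no more.

*Proof idea.* The expected sign equals $2p(0)\nabla f/\sigma$ up to a remainder of size $|\nabla f/\sigma|^{1+q}$. The linear part acts like SGD and produces the first term. The remainder acts like a force, which a direction of curvature $\mu$ can balance only far from the minimizer. The next two results bound this force from above and below. ∎

**Lemma 3.4 (Gradient moments).** *For each integer $k\ge1$ there are $h_k,C_k>0$, depending only on $k$ and $p$, such that for $h\le h_k$ and every $f\in\mathcal F_d(\mu,L)$,*
$$\mathbb E_\pi|\nabla f|^{2k}\le C_k(\eta\sigma L)^k.$$

*Proof idea.* Subtract from $f$ its largest convex minorant whose slopes lie in a given convex set. The difference vanishes wherever $\nabla f$ lies in that set. Used as a Lyapunov function, it therefore sees only the tail of the gradient. ∎

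The hard instance is a balanced three-class cross-entropy with a ridge penalty:
$$f(x)=\frac bA\log\Big(\frac13\sum_{i=1}^3e^{Ax_i}\Big)-\frac b3\sum_{i=1}^3x_i+\frac\mu2|x|^2,\qquad bA=\frac L2.\tag{4}$$
It belongs to $\mathcal F_d(\mu,L)$ and has its minimum at $0$.

**Proposition 3.5 (The second term is a bias).** *There is $\tau>0$, depending only on $p$, with the following property. Let $h\le h_0$ and $\mu\le Lh^q$, and take $b=\tau\sqrt{\eta\sigma L}$ in (4). Then, for every $x_0$,*
$$f(\mathbb E_\pi x)-\min f\;\ge\;c\,\frac{\sigma^2}{\mu}h^{1+q}.$$

*Proof idea.* Most of the time one class dominates, so the cross-entropy gradient is close to a permutation of $\frac b3(2,-1,-1)$. These entries sum to zero. The expected sign compresses the large entry more than the small ones, so the expected updates have a positive sum. The three logits rise together until the ridge penalty stops them. ∎

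**Remark.** The average of the iterates converges almost surely to $\mathbb E_\pi x$, so it suffers the same loss. SGD has no such term. With unit-variance $\xi$ and step size $\eta'\le1/L$, stationarity of $|x-x_*|^2$ gives
$$\mathbb E\langle\nabla f,x-x_*\rangle=\tfrac{\eta'}2\big(\mathbb E|\nabla f|^2+\sigma^2d\big).$$
Since $\langle\nabla f,x-x_*\rangle\ge f-\min f+|\nabla f|^2/(2L)$, the asymptotic loss of SGD is at most $\eta'\sigma^2d/2$ for every $\mu$.

> **Conclusion:** For Gaussian noise, the worst-case loss is of order $\eta\sigma d$ exactly when $\sigma\gtrsim\eta L\sqrt\kappa$. In the window $\eta L\ll\sigma\ll\eta L\sqrt\kappa$, the gradient is still small relative to the noise, but the loss is *inversely* proportional to $\sigma$.

#### 3.1.1 Heavy-tailed and other noise

Theorem 3.3 requires no moments of $\xi$. Formula (3) thus holds for every Student's t distribution, including the Cauchy distribution. This confirms, for the discrete algorithm, the resilience to heavy tails that Compagnoni et al. (2024) infer from their SDE.

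The shape of the density at its mode does change the answer. Under Laplace noise, the second term is $\eta^2L^2/\mu$, however large $\sigma$ is. As $q\downarrow0$, its exponents approach those of (2), since $\sigma^2h/\mu=\eta\sigma L/\mu$.

Appendix D.2 treats coordinate-dependent noise levels $\sigma_i$ when $q=2$. The upper bound is then of order $\eta\sum_i\sigma_i+\eta^3L^3/(\mu\sigma_{\min})$, so its second term depends on the *smallest* noise level.

### 3.2 SignSGD SDE

Let $m(t):=\mathbb E\operatorname{sign}(t+\xi)=2\int_0^tp$, applied to vectors coordinate-wise. The SDEs in Corollary 3.3 and Lemma 3.10 of Compagnoni et al. (2024) take the form
$$dX_t=-m\big(\nabla f(X_t)/\sigma\big)\,dt+\sqrt\eta\,\operatorname{diag}\Big(1-m\big(\nabla f(X_t)/\sigma\big)^2\Big)^{1/2}dW_t.\tag{5}$$

**Proposition 3.6.** *Part 1 of Theorem 3.3 also holds when $\pi$ is the stationary law of (5).*

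> **Conclusion:** The SDE predicts the correct worst-case loss. The Phase 3 model discards the nonlinear part of its drift, which is the only source of $\mu$ in the upper bound of part 1.

### 3.3 Noise level and batch size

**Corollary 3.7 (Optimal noise level).** *Let $q=2$ and fix $\eta$. Then*
$$\inf_{\sigma>0}\mathcal S\asymp\eta^2Ld\sqrt\kappa,$$
*and this order is attained at $\sigma=\sqrt\kappa\,\eta L/h_0$. Moreover, there is a single pair $(f,x_0)$ for which raising $\sigma$ from $\eta L/h_0$ to this value divides $S_\infty$ by at least $c\sqrt\kappa$.*

**Corollary 3.8 (Scaling rule).** *Let $q=2$, and let $0<\varepsilon\le c_1\sigma^2/\mu$ for a sufficiently small constant $c_1$. Then*
$$\sup\{\eta:\mathcal S\le\varepsilon\}\asymp\min\Big\{\frac{\varepsilon}{\sigma d},\;\frac{(\varepsilon\mu\sigma)^{1/3}}{L}\Big\}.$$

For Gaussian noise with $\sigma\propto B^{-1/2}$, the two branches scale as $B^{1/2}$ and $B^{-1/6}$.

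The square-root rule (Malladi et al., 2022) multiplies $B$ by $\delta$ and $\eta$ by $\sqrt\delta$, which leaves (2) unchanged. By (3), as long as $\delta h\le h_0$, the worst-case loss after rescaling is of order
$$\eta\sigma d\,(1+\kappa h^2\delta^2).$$

> **Conclusion:** Starting from $\kappa h^2\le1$, the square-root rule preserves the order of the worst-case loss up to $\delta\asymp1/(h\sqrt\kappa)$. From there until $\delta=h_0/h$, the loss grows like $\delta^2$.

## 4 Conclusion

We determined the worst-case asymptotic loss of SignSGD in the noise-dominated regime. It is the sum of a term that does not depend on conditioning and a bias that is proportional to $1/\mu$. For Gaussian and Student's t noise, the bias decreases as the noise grows. Thus the linear law in $\sigma$ and the square-root rule are both valid above an explicit noise level, and both fail below it.

**Future work.** For $h\ge h_0$ our bounds differ by a factor $d^2$, and we do not know the correct dependence on the dimension there. We also do not treat momentum, state-dependent noise, or the speed of convergence. It would be interesting to know how much of the bias remains in Adam as $\beta_2\to1$.

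## A Theoretical framework

### A.1 Normalization and notation

Replace $f$ by $x\mapsto(f(x_*+\eta x)-\min f)/(\eta\sigma)$. We then have $\eta=\sigma=1$, $\min f=f(0)=0$, and
$$\operatorname{Tr}\nabla^2f\le h,\qquad\text{hence}\qquad 0\preceq\nabla^2f\preceq hI_d.$$
The strong convexity constant becomes $\eta\mu/\sigma$, which we again call $\mu$. Losses return to the original units on multiplication by $\eta\sigma$. The two bounds in part 1 of Theorem 3.3 are now of order $d+h^{1+q}/\mu$. We keep this normalization until Appendix D.3.

Write $g=\nabla f(x)$. One step is $x'=x-s$. Given $x$, the vector $s$ has independent coordinates in $\{\pm1\}$ and mean $m(g)$. Define
$$\alpha:=2p(0),\qquad r(t):=\alpha t-m(t),\qquad M_1(t):=\int_0^tm,\qquad M(v):=\sum_iM_1(v_i).$$
The function $M$ is convex and nonnegative, and $\nabla M=m$ is $\alpha$-Lipschitz. Concavity of $m$ on $[0,\infty)$ gives $M_1(t)\ge\frac{m(1)}2\min\{t^2,|t|\}$. Therefore
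$$|m(v)|^2\le2\alpha M(v),\qquad |v|^2\le C\big(M(v)+M(v)^2\big).\tag{6}$$
Since $r'(t)=2(p(0)-p(t))$, Assumption 3.1 gives
$$|r'(t)|\le C|t|^q,\qquad |r(v)|\le C|v|^{1+q}\tag{7}$$
for all $t\in\mathbb R$ and $v\in\mathbb R^d$. With $\gamma'=2\gamma/(1+q)$, it also gives
$$r(t)=(\gamma'+o(1))\operatorname{sign}(t)|t|^{1+q}\qquad\text{as }t\to0.\tag{8}$$

We abbreviate $M=M(\nabla f(x))$ and $M'=M(\nabla f(x'))$, and set
$$D:=f(x')-f(x)-\langle g,x'-x\rangle\ge0.$$
Finally, $\|Y\|_k:=(\mathbb E|Y|^k)^{1/k}$.

### A.2 Technical results

**Lemma A.1.** *On its lattice, the chain has a unique stationary law $\pi$. All moments of $\pi$ are finite, and $\frac12\mathbb E[f(x_k)+f(x_{k+1})]\to\mathbb E_\pi f$.*

*Proof.* The lattice consists of the points $x_0+z$, where $z\in\mathbb Z^d$ has all its coordinates of equal parity. Every sign vector has positive probability, so the chain is irreducible with period two. Smoothness gives
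$$\mathbb E[f(x')\mid x]\le f(x)-\langle g,m(g)\rangle+hd/2.$$
For large $|x|$,
$$\langle g,m(g)\rangle\ge m(1)|g|/\sqrt d\ge m(1)\sqrt{2\mu f/d}.$$
By Jensen's inequality, the drift of $\sqrt f$ is therefore below a negative constant outside a finite set. The increments of $\sqrt f$ are bounded, because $|\nabla f|^2\le2hf$. Hence $e^{\lambda\sqrt f}$ satisfies a geometric drift condition for small $\lambda>0$.

The Foster–Lyapunov criterion (Meyn and Tweedie, 2009) now gives a unique $\pi$, with $\mathbb E_\pi e^{\lambda\sqrt f}<\infty$. The last claim follows from the convergence theorem for periodic chains and dominated convergence, since $\mathbb P(x_k=y)\le\pi(y)/\pi(x_0)$. ∎

The next lemma shows that $D$ is controlled by the trace of the Hessian, even though the step has length $\sqrt d$.

**Lemma A.2.** *Fix $x$ and an integer $k\ge1$. Let $\varphi(z):=f(x+z)-f(x)-\langle g,z\rangle$.*

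1. *If $W$ is a standard Brownian motion and $\Lambda$ is diagonal with entries in $[0,1]$, then $\|\varphi(\Lambda W_t)\|_k\le C_kht$.*
2. *For one step of SignSGD, $\mathbb E[D^k\mid x]^{1/k}\le C_kh\,(1+|m(g)|^2)$.*

*Proof.* The function $\varphi$ is convex and nonnegative, and it satisfies
$$\varphi(z)\le h|z|^2/2,\qquad|\nabla\varphi|^2\le2h\varphi,\qquad\Delta\varphi\le h.$$
In particular, $\varphi^k$ is convex.

We use a standard contraction fact (Ledoux and Talagrand, 1991). If $Y$ has independent symmetric coordinates, then $\mathbb E\varphi^k(a_1Y_1,\dots,a_dY_d)$ is even and convex in each $a_i$. It is therefore nondecreasing in each $|a_i|$.

For part 1, this reduces the claim to $\Lambda=I_d$. We have $\Delta(\varphi^k)\le k(2k-1)h\varphi^{k-1}$. Itô's formula and induction on $k$ then give
$$\mathbb E\varphi^k(W_t)\le(2k-1)!!\,(ht/2)^k.$$

For part 2, write $m=m(g)$. By convexity,
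$$D=\varphi(-s)\le\tfrac12\varphi(-2m)+\tfrac12\varphi\big(2(m-s)\big)\le h|m|^2+\tfrac12\varphi\big(2(m-s)\big).$$
Let $\tilde s$ be an independent copy of $s$, let $G$ be a standard Gaussian vector, and let $e=\operatorname{sign}G$. Then
$$\mathbb E\varphi^k\big(2(m-s)\big)\le\mathbb E\varphi^k\big(2(\tilde s-s)\big)\le\mathbb E\varphi^k(4e)\le\mathbb E\varphi^k\big(\sqrt{8\pi}\,G\big).$$
The first inequality is Jensen's. The second is the contraction fact, applied conditionally on the values $|\tilde s_i-s_i|\le2$. The third is Jensen's inequality with $\mathbb E[G\mid e]=\sqrt{2/\pi}\,e$. Part 1 with $t=8\pi$ concludes the proof. ∎

**Lemma A.3 (Envelope inequality).** *For each integer $k\ge2$ there is a vector field $U$ of polynomial growth such that:*

1. *$\langle U(x),m(g)\rangle\ge M^k$ for every $x$;*
2. *if the random vectors $x$ and $x'$ have the same law and all moments finite, then*
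$$\mathbb E\langle U(x),x-x'\rangle\le2k\,\|D\|_k\,\|M\|_k^{k-1}.$$

*Proof.* Let $f^*$ be the convex conjugate of $f$. It is finite and strictly convex, and $f^*(0)=0$. For $a>0$, the set $K_a:=\{v:M(v)\le a\}$ is compact and convex and contains $0$. Define
$$f_a(x):=\max_{v\in K_a}\big\{\langle v,x\rangle-f^*(v)\big\},\qquad\Psi_a:=f-f_a.$$
Let $v_a=v_a(x)$ be the maximizer, which is unique and continuous in $(a,x)$. We have $0\le\Psi_a\le f$. If $M\le a$, then $v_a=g$ and $\Psi_a(x)=0$.

Using $v_a$ as a candidate at $x'$ gives $f_a(x')\ge f_a(x)+\langle v_a,x'-x\rangle$. Hence
$$\Psi_a(x')-\Psi_a(x)\le\langle g-v_a,x'-x\rangle+D.$$
If $\max\{M,M'\}\le a$, the left side and the inner product both vanish, so $D$ can be dropped. In all cases, therefore,
$$\langle g-v_a,x-x'\rangle\le\Psi_a(x)-\Psi_a(x')+D\,\mathbf 1\{\max\{M,M'\}>a\}.\tag{9}$$

Set
$$U(x):=k(k-1)\int_0^\infty a^{k-2}(g-v_a)\,da.$$
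The integrand vanishes for $a\ge M$, so $U$ has polynomial growth by (6). For $a<M$, convexity of $M$ gives
$$\langle g-v_a,m(g)\rangle\ge M(g)-M(v_a)\ge M-a.$$
Integrating in $a$ proves part 1.

For part 2, take expectations in (9). The terms in $\Psi_a$ cancel. Multiplying by $k(k-1)a^{k-2}$ and integrating gives
$$\mathbb E\langle U(x),x-x'\rangle\le k\,\mathbb E\big[D\max\{M,M'\}^{k-1}\big].$$
Now apply Hölder's inequality and $\mathbb E\max\{M,M'\}^k\le2\,\mathbb EM^k$. ∎

## B Formal derivation – upper bounds

This appendix applies to every $d\ge1$ and does not use $\kappa\ge2$. All expectations are taken under $\pi$.

*Proof of Lemma 3.4.* Since $\mathbb E[x-x'\mid x]=m(g)$, Lemma A.3 gives
$$\|M\|_k\le2k\|D\|_k\qquad\text{for every integer }k\ge2.\tag{10}$$
By Lemma A.2 and (6),
$$\|D\|_k\le C_kh\,(1+2\alpha\|M\|_k).$$
All moments are finite, so for $h$ small enough in terms of $k$ and $p$ we can absorb the last term. This gives $\|M\|_k\le C_k'h$. Applying this bound with exponent $2k$ and using (6),
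$$\big\||g|^2\big\|_k\le C\big(\|M\|_{2k}+\|M\|_{2k}^2\big)\le C_k''h.$$
In the original units, the right side is $C_k''\sigma^2h=C_k''\eta\sigma L$. ∎

Taking $k=\lceil1+q\rceil$, we obtain for all sufficiently small $h$ that
$$\|g\|_{2+2q}\le C\sqrt h.\tag{11}$$

*Proof of the upper bounds in Theorem 3.3.* Stationarity of $|x|^2$, together with $|s|^2=d$, gives
$$\mathbb E\langle x,m(g)\rangle=d/2.\tag{12}$$
By strong convexity and Young's inequality,
$$\alpha f+\frac{\alpha\mu}2|x|^2\le\alpha\langle g,x\rangle=\langle m(g),x\rangle+\langle r(g),x\rangle\le\langle m(g),x\rangle+\frac{\alpha\mu}2|x|^2+\frac{|r(g)|^2}{2\alpha\mu}.$$
Combining this with (12), (7) and (11), we get
$$\mathbb Ef\le\frac d{2\alpha}+\frac{\mathbb E|r(g)|^2}{2\alpha^2\mu}\le\frac d{2\alpha}+C\,\frac{h^{1+q}}\mu.\tag{13}$$
This is the upper bound in part 1.

For arbitrary $h$ we have $D\le hd/2$, so (10) gives $\|M\|_2\le2hd$. If $h\ge h_0$, then by (6),
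$$\mathbb Ef\le\frac{\mathbb E|g|^2}{2\mu}\le\frac{C(hd+h^2d^2)}{\mu}\le\frac{C'h^2d^2}{\mu}.$$
This is the upper bound in part 2. ∎

## C Formal derivation – lower bounds

### C.1 The first term

For $f=\mu|x|^2/2$ we have $\langle x,m(g)\rangle\le\alpha\mu|x|^2=2\alpha f$. By (12), for every $h$,
$$\mathcal S\ge d/(4\alpha).\tag{14}$$

### C.2 The cross-entropy example

Write (4) as $f=\psi+\mu|x|^2/2$. By Jensen's inequality, $\psi\ge0=\psi(0)$. Let
$$P_i:=\frac{e^{Ax_i}}{\sum_{j\le3}e^{Ax_j}},\qquad w:=1-|P|^2=2\sum_{i<j}P_iP_j\in[0,1].$$
Then, with indices in $\{1,2,3\}$,
$$u_i:=\partial_i\psi=b\big(P_i-\tfrac13\big),\qquad z^\top\nabla^2\psi\,z=bA\sum_{i<j}P_iP_j(z_i-z_j)^2,\qquad\Delta\psi=bAw.$$
With $bA=h/2$, the Hessian of $f$ has trace at most $h/2+d\mu\le h$. Hence $f$ belongs to the class.

The first three coordinates evolve on their own, and the others add a nonnegative amount to the loss. We may therefore take $d=3$. Note that $\sum_iu_i=0$, $|u|\le b$ and $g=u+\mu x$. Stationarity of $x_1+x_2+x_3$ gives
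$$\sum_{i=1}^3\mathbb E\,m(g_i)=0.\tag{15}$$

*Proof of Proposition 3.5.* In normalized units,
$$b=\tau\sqrt h,\qquad A=\frac{\sqrt h}{2\tau},\qquad\mu\le h^{1+q}.$$
We choose $\tau\in(0,1]$ first and $h_0$ afterwards. The constants $C$ below do not depend on $\tau$.

**Step 1: the ridge gradient is small.** For $h^q\le1/6$, the three-dimensional loss has Hessian trace at most $h$. By (13) with $d=3$,
$$\|\mu x\|_2^2\le2\mu\,\mathbb Ef\le C(\mu+h^{1+q})\le Ch^{1+q}.\tag{16}$$
For $h$ small enough in terms of $\tau$, we thus have $\|\mu x\|_2\le b$, $\|g\|_2\le2b$ and $A\le1$.

**Step 2: one class dominates.** Let $D_\psi:=\psi(x')-\psi(x)+\langle u,s\rangle$. Stationarity of $\psi$ gives
$$\mathbb ED_\psi=\mathbb E\langle u,m(g)\rangle\le2\alpha b^2.$$
Since $A\le1$, each $P_i$ is at least $e^{-2}P_i(x)$ on the segment from $x$ to $x'$. By Taylor's formula,
$$D_\psi\ge\frac{bA}{2e^4}\sum_{i<j}P_iP_j(s_i-s_j)^2.$$
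For $i\ne j$,
$$\mathbb E[(s_i-s_j)^2\mid x]=2-2m(g_i)m(g_j)\ge2-|m(g)|^2.$$
Using $w\le1$, we obtain
$$\mathbb E[D_\psi\mid x]\ge\frac{bA}{4e^4}\big(2w-|m(g)|^2\big).\tag{17}$$
We have $\mathbb E|m(g)|^2\le4\alpha^2b^2$, $b/A=2\tau^2$ and $b^2\le\tau^2$. Therefore
$$2\,\mathbb Ew\le8e^4\alpha\,\frac bA+4\alpha^2b^2\le C\tau^2.\tag{18}$$

**Step 3: the gradient is skewed.** On the simplex, define
$$R(P):=\sum_{i=1}^3\operatorname{sign}\big(P_i-\tfrac13\big)\,\big|P_i-\tfrac13\big|^{1+q}.$$
At each vertex, $R$ equals
$$R_q:=\frac{2^{1+q}-2}{3^{1+q}}>0.$$
The function $R$ is $(1+q)$-Lipschitz for the $\ell_1$ norm. The $\ell_1$ distance from $P$ to the nearest vertex is $2(1-\max_iP_i)$, which is at most $2w$ because $|P|^2\le\max_iP_i$. Thus
$$R(P)\ge R_q-2(1+q)w.$$
By (18), we can fix $\tau$, depending only on $p$, so that $\mathbb ER(P)\ge R_q/2$.

**Step 4: the skewness displaces the mean.** Substituting $m(t)=\alpha t-r(t)$ in (15) and using $\sum_iu_i=0$ gives the exact identity
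$$\alpha\mu\sum_i\mathbb Ex_i=\sum_i\mathbb E\,r(g_i).$$
By (7), the Cauchy–Schwarz inequality, (11) and (16),
$$\sum_i\mathbb E|r(g_i)-r(u_i)|\le C\,\mathbb E\big[(|g|+b)^q\,|\mu x|\big]\le Ch^{q/2}\,h^{(1+q)/2}.$$
By (8),
$$\sum_ir(u_i)=\gamma'b^{1+q}\big(R(P)+o(1)\big)$$
as $h\to0$, uniformly in $P$. Recall that $b^{1+q}=\tau^{1+q}h^{(1+q)/2}$ and that $\tau$ is now fixed. For $h\le h_0$ with $h_0$ small enough, it follows that
$$\alpha\mu\sum_i\mathbb Ex_i\ge\tfrac14\gamma'R_q\,\tau^{1+q}\,h^{(1+q)/2}.$$
We conclude that
$$f(\mathbb Ex)\ge\frac\mu2|\mathbb Ex|^2\ge\frac\mu6\Big(\sum_i\mathbb Ex_i\Big)^2\ge c\,\frac{h^{1+q}}\mu.\qquad∎$$

### C.3 Proof of the lower bounds in Theorem 3.3

**Case $h\le h_0$.** If $\mu>h^{1+q}$, then $h^{1+q}/\mu<1$ and (14) suffices. Otherwise, Proposition 3.5 and Jensen's inequality give $\mathcal S\ge ch^{1+q}/\mu$. Averaging this bound with (14) proves part 1.

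**Case $h\ge h_1$.** Choose a constant $h_1\ge h_0$ with $m(h_1/192)\ge3/4$. In (4), take
$$A=12,\qquad b=h/24,\qquad x_0=\big(0,\tfrac13,\tfrac23\big).$$
Differences of coordinates change by even integers, so $|x_i-x_j|\ge1/3$ for $i\ne j$ on the whole lattice. The two smaller coordinates therefore have $P_j\le e^{-4}<1/50$.

Consider the event $E=\{\mu\max_i|x_i|\le b/6\}$. On $E$, those two coordinates satisfy
$$g_j\le b\big(\tfrac1{50}-\tfrac13+\tfrac16\big)\le-\tfrac b8,$$
so $\sum_im(g_i)\le1-2\cdot\frac34=-\frac12$. Off $E$, the sum is at most $3$. Identity (15) forces $\pi(E^c)\ge1/7$, and hence
$$\mathbb Ef\ge\frac17\cdot\frac\mu2\Big(\frac b{6\mu}\Big)^2=c\,\frac{h^2}\mu.$$

**Case $h_0\le h\le h_1$.** It suffices to prove $\mathcal S\ge c/\mu$. If $\mu>h_0^{1+q}$, this follows from (14). Otherwise, use the instance of Proposition 3.5 with $h_0$ in place of $h$. Its analysis involves only the first three coordinates, and in dimension $d$ its Hessian trace is at most $h_0/2+d\mu\le h$. ∎

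## D Extensions and corollaries

### D.1 Proof of Proposition 3.6

After normalization and a change of time, (5) becomes
$$dX=-m(g)\,dt+\Lambda(X)\,dW,\qquad\Lambda=\operatorname{diag}\big(1-m(g_i)^2\big)^{1/2}.$$
The coefficients are bounded and locally Lipschitz, and $\Lambda$ is invertible everywhere. As in Lemma A.1, the function $e^{\lambda\sqrt{1+f}}$ satisfies a geometric drift condition for small $\lambda$. There is thus a unique stationary law, and all its moments are finite (Khasminskii, 2012).

**Gradient moments.** Apply Lemma A.3 to the stationary pair $x=X_0$, $x'=X_t$. As $t\downarrow0$,
$$\mathbb E[x-X_t\mid x]/t\to m(g),$$
and the left side is uniformly bounded. By the Burkholder–Davis–Gundy inequality and dominated convergence,
$$\|X_t-x-\Lambda(x)W_t\|_{2k}=o(\sqrt t).$$
The function $\sqrt\varphi$ of Lemma A.2 is $\sqrt{h/2}$-Lipschitz. Part 1 of that lemma therefore gives $\limsup_{t\downarrow0}\|D\|_k/t\le C_kh$. Dividing the envelope inequality by $t$ and letting $t\downarrow0$ yields $\|M\|_k\le2kC_kh$. Hence (11) holds.

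**Upper bound.** Itô's formula replaces (12) by
$$\mathbb E\langle x,m(g)\rangle=\tfrac12\big(d-\mathbb E|m(g)|^2\big)\le d/2,$$
and (13) follows as before.

**Lower bound.** For $f=\mu|x|^2/2$, the last identity gives $(2\alpha+\alpha^2\mu)\,\mathbb Ef\ge d/2$. Since $\mu\le1$, we get $\mathbb Ef\ge cd$.

For the cross-entropy example, (15) is unchanged. Stationarity of $\psi$ now reads
$$\mathbb E\langle u,m(g)\rangle=\frac{bA}2\,\mathbb E\sum_i\big(1-m(g_i)^2\big)P_i(1-P_i)\ge\frac{bA}2\,\mathbb E\big[w-|m(g)|^2\big].$$
This replaces (17) and again gives $\mathbb Ew\le C\tau^2$. Steps 1, 3 and 4 and the first case of Appendix C.3 apply without change. We take $h_0$ small enough for both the chain and the SDE. ∎

### D.2 Alternative noise assumptions

Let $q=2$, and let coordinate $i$ have noise level $\sigma_i$. If $\eta L\le h_0\sigma_{\min}$, then
$$S_\infty\le\frac{\eta}{4p(0)}\sum_i\sigma_i+C\,\frac{\eta^3L^3}{\mu\sigma_{\min}}.$$

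To prove this, normalize so that $\eta=\sigma_{\min}=1$, and set $M(v):=\sum_i\sigma_iM_1(v_i/\sigma_i)$. The mean of $s$ is $\nabla M(g)$, and $\nabla M$ is still $\alpha$-Lipschitz. Lemmas A.1–A.3 therefore apply, and they give $\|M\|_3\le Ch$ as in Appendix B.

Now repeat the derivation of (13) with $\sum_i\sigma_ix_i^2$ in place of $|x|^2$. This replaces $d$ by $\sum_i\sigma_i$, and $r(g_i)$ by $\sigma_ir(g_i/\sigma_i)$. We have $|r(t)|\le C\min\{|t|^3,|t|\}$, so $r(t)^2\le CM_1(t)^3$. Since $\sigma_i\ge1$,
$$\sum_i\sigma_i^2\,r(g_i/\sigma_i)^2\le C\sum_i\big(\sigma_iM_1(g_i/\sigma_i)\big)^3\le CM^3,$$
which proves the claim.

If three coordinates have noise level $\sigma_{\min}$, the two examples of Appendix C show that this bound is sharp up to constants.

### D.3 Proofs of the corollaries

We return to the original units.

*Proof of Corollary 3.7.* For $h\le h_0$, formula (3) reads
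$$\mathcal S\asymp\eta^2Ld\,(h^{-1}+\kappa h).$$
For $h\ge h_0$, part 2 of Theorem 3.3 gives $\mathcal S\ge c\,\eta^2Ld\kappa$. Both expressions are at least $c\,\eta^2Ld\sqrt\kappa$, and the first has this order at $h=h_0/\sqrt\kappa$.

For the last claim, choose $(f,x_0)$ with $S_\infty\ge c\,\eta^2Ld\kappa$ at $h=h_0$. Then apply the upper bound to the same pair at $h=h_0/\sqrt\kappa$. ∎

*Proof of Corollary 3.8.* If $h\ge h_0$, then $\mathcal S\ge ch_0^2\sigma^2/\mu$, which exceeds $\varepsilon$ when $c_1$ is small. So $\mathcal S\le\varepsilon$ forces $h<h_0$. By (3), it then forces both
$$\eta\le C\,\frac{\varepsilon}{\sigma d}\qquad\text{and}\qquad\eta\le C\,\frac{(\varepsilon\mu\sigma)^{1/3}}{L}.$$

Conversely, let $\eta$ be a sufficiently small constant multiple of the minimum in the statement. Since $\varepsilon\mu/\sigma^2\le c_1$, we have $h\le h_0$, and (3) gives $\mathcal S\le\varepsilon$. ∎
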